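# A Cube-Root Law for the Communication Rounds of Distributed $\ell_1$ Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_1$ penalty of weight $\lambda$ lets a wireless sensor network select its sensors while it computes a spatial filter. We determine, to within one round, how many rounds of communication this task requires. Consider the sparse Wiener filter for $K$ single-channel Gaussian sensors in a broadcast network. The sensors and the target have power at most one, every node knows the target, and the covariance matrix has norm at most a constant $\rho\ge2$. Then $\lceil(2/\lambda^2)^{1/3}\rceil$ rounds and $O(\log K)$ bits in total suffice to reach any fixed accuracy, whatever the conditioning. With two rounds fewer, every protocol needs $\Omega(K)$ bits to reach a small enough fixed accuracy. The constant in $O(\log K)$ depends on $\rho$, $\lambda$ and the accuracy. It is exponentially large at the optimal number of rounds, and polynomial if $\lceil4\lambda^{-2/3}\rceil$ rounds are allowed. With exact statistics, the algorithms terminate at an exact minimizer. The first also handles a class of non-convex and non-separable constraints, and the second handles general smooth convex costs.

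## I. Introduction

A node of a wireless sensor network (WSN) spends much of its energy on transmission, and in a large network few nodes are useful for any one filtering task. One would like the other nodes to stay silent from the start. This is difficult because usefulness is not a local property. A sensor that is uncorrelated with the target may be needed to cancel an interferer at another sensor. It may then bring in an interferer of its own, which calls for a third sensor, and so on.

The Distributed Adaptive Signal Fusion (DASF) framework [2] computes spatial filters from compressed signals. Hovine and Bertrand [1] extended it to non-smooth costs (NS-DASF), so that an $\ell_1$ penalty can select nodes during filtering. Their guarantee is asymptotic, and the nodes update one at a time. In their experiment with ten uncorrelated sensors, the correct sensors are found within two sweeps of the network. This leaves open how quickly the selection can be completed in a large network with correlated sensors, by NS-DASF or by any other method.

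Later work treats inexact local solvers [3], and avoids iterations for Wiener filters under a low-rank source model [4]. The guarantees of optimal first-order methods [5] require more rounds as the accuracy increases. For upper bounds, the closest work is the centralized working-set method Blitz [6]. Its duality gap obeys an inequality of the form $\Delta_{i+1}\le\Delta_i-c(\tau^2\Delta_i^2)^{1/3}$. Holding its radius $\tau$ proportional to $\lambda$ gives $O(\lambda^{-2/3})$ iterations, each with a line search over all features. The *order* of our upper bounds is therefore implicit in [6].

The multi-round lower bounds of [7] for distributed samples, and of [8] for distributed features, restrict the vectors that a node may compute. Sparse regression with little communication has been studied for distributed samples [9], where each node sees all features. We know of no earlier result that identifies the number of rounds needed for $\ell_1$ sensor selection.

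We make three contributions.

1. We give a local activation test that solves the normalized sparse Wiener problem in $\lceil(2/\lambda^2)^{1/3}\rceil$ rounds. It rests on a sharp bound on the length of the cancellation chains described above.
2. We show that no protocol with $o(K)$ bits can save two rounds, even with non-linear messages, unlimited samples and unlimited computation.
3. We give a second test, which activates far fewer nodes in the worst-case bound and applies to smooth convex costs. It needs a constant factor more rounds.

Section II states the problem and Section III describes the algorithm. Section IV proves the bounds and ends with the main theorem. Section V gives examples, and Section VI discusses the scope of the results.

## II. Problem Statement

### A. Scope of the Filtering Problems

Node $k\in\{1,\dots,K\}$ observes an $M_k$-channel signal $\mathbf y_k$. The stacked signal is $\mathbf y\in\mathbb R^M$, and $R=\mathbb E[\mathbf y\mathbf y^T]$. Every node knows a target signal $\mathbf d\in\mathbb R^Q$. For signals we write $\langle\mathbf u,\mathbf v\rangle=\mathbb E[\mathbf u^T\mathbf v]$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. For a filter $X\in\mathbb R^{M\times Q}$ with per-node blocks $X_k$, we use the dual pair of norms
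$$\|X\|_1=\sum_k\|X_k\|_F,\qquad \|X\|_\infty=\max_k\|X_k\|_F .$$
The problem is
$$\min_X\ L(X)= f(X)+\lambda\|X\|_1+\gamma(X),\qquad f(X)=\mathbb E\,\varphi(X^T\mathbf y,\mathbf d).\tag{1}$$
Here $\lambda>0$, and $f\ge0$ is continuous. The known function $\gamma$ is lower semicontinuous, takes values in $[0,\infty]$, and satisfies $\gamma(0)=0$. Minimizers exist by coercivity, and we write $L^\star$ for the minimum. We use one of two assumptions.

**Assumption 1 (Convex problems).** The function $f$ is convex and differentiable, with
$$\|\nabla f(X)-\nabla f(X')\|_\infty\le\beta\|X-X'\|_1$$
for some $\beta>0$. The function $\gamma$ is a sum of convex functions of the individual blocks.

**Assumption 2 (Wiener problems).** The cost is $f(X)=\|X^T\mathbf y-\mathbf d\|^2$, with $R_{kk}\preceq I$ for all $k$, $\|\mathbf d\|\le1$ and $\lambda<2$. The function $\gamma$ does not increase when one block is multiplied by a number in $[0,1]$.

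The power bounds are a normalization, under which the zero filter is optimal if $\lambda\ge2$. Assumption 2 does not require $\gamma$ to be convex or separable. For example, it allows a bound on the number of selected nodes. After normalization, the power-constrained sparse Wiener problem of [1] satisfies both assumptions, with $\beta=2$. Throughout,
$$\Lambda=(2/\lambda^2)^{1/3}.$$

### B. Communication Model

To count bits, we use the problem from the experiments in [1], with $M_k=Q=1$:
$$L(x)=\mathbb E\,(x^T\mathbf y-d)^2+\lambda\|x\|_1,\qquad0<\lambda<2.\tag{2}$$
For $K\ge2$, let $\mathcal G(K,\rho)$ be the class of zero-mean jointly Gaussian pairs $(\mathbf y,d)$ with $\mathbb E y_k^2\le1$, $\mathbb E d^2\le1$ and spectral norm $\|R\|\le\rho$. The last condition holds, for instance, if the absolute covariances of each sensor with all sensors sum to at most $\rho$. The matrix $R$ may be singular.

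Node $k$ sees the components $(y_k,d)$ of an unlimited sequence of independent samples, and the nodes share randomness. In each *round*, all nodes simultaneously broadcast a finite, possibly empty, message. A message is any measurable function of the sender's samples, the randomness and the earlier messages. The output $\hat x$ is a function of the messages, the samples of $d$ and the randomness.

A protocol *uses $B$ bits* if some prefix-free code for its transcripts has expected length at most $B$ on every instance. A transcript records who sent what and when, so signalling by silence is counted. A protocol has *accuracy* $\epsilon$ if $\mathbb E L(\hat x)-L^\star\le\epsilon$ on every instance.

## III. The Early Activation Algorithm

### A. Fully-Connected Networks

Like NS-DASF, the algorithm applies a centralized solver to a smaller instance of (1). It maintains a growing set $\mathcal W_i$ of transmitting nodes, starting from $\mathcal W_0=\emptyset$ and $X^0=0$.

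Let $\mathcal H_i$ be the span of the scalar components of $\mathbf d$ and of the $\mathbf y_k$ with $k\in\mathcal W_i$. Let $P_i$ be the orthogonal projection onto $\mathcal H_i$, applied componentwise.

**Algorithm 1.** Fix a threshold $\delta>0$ and one of the two tests below. Round $i\ge1$ has three phases.

*(i) Activation.* The set $\mathcal W_i$ consists of $\mathcal W_{i-1}$ and all silent nodes $k$ that satisfy
$$\|\nabla_kf(X^{i-1})\|_F>\delta\qquad\text{(gradient test)},$$
or, in the other variant,
$$\|P_{i-1}\mathbf y_k\|>\delta\qquad\text{(subspace test)}.$$

*(ii) Data aggregation.* The newly activated nodes broadcast their signals.

*(iii) Local solution.* Using a common solver, the nodes compute a minimizer $X^i$ of $L$ subject to $X_k=0$ for $k\notin\mathcal W_i$.

A silent node can evaluate either test by correlating its own signal with signals computed from what it has heard. With the subspace test, phase (iii) is needed only in the last round. Active nodes send all their channels, which is within the per-node bandwidth of NS-DASF when $M_k\le Q$.

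For the pure $\ell_1$ penalty, a silent node violates optimality only if its gradient exceeds $\lambda$. We take $\delta<\lambda$, so nodes are activated early. The strong rules for the lasso [10] use a similar margin. Section V shows that the margin is essential.

### B. Arbitrary Network Topologies

In a connected network, the messages can be flooded along a spanning tree, so that each link carries each message once. The upper bounds below then hold with one flooding phase per round, and the bit counts hold per link. Our lower bound concerns the broadcast model of Section II-B.

## IV. Convergence and Optimality

### A. Proof Outline

Sections IV-B and IV-C prove finite convergence. They hold on any probability space, so they apply both to exact statistics and to averages over a fixed batch. Section IV-D counts transmitting nodes and bits. Section IV-E hides a nearly longest cancellation chain among decoys and shows that it must be followed one sensor at a time.

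### B. Finite Convergence with the Gradient Test

**Proposition 1.** *Let Assumption 1 hold, and use the gradient test with $\delta<\lambda$. Put $\sigma=\lambda-\delta$ and $c=(\sigma^2/8\beta)^{1/3}$. Then*
$$L(X^i)-L^\star\le\big(f(0)^{1/3}-ic\big)_+^3 .$$
*In particular, $X^i$ is optimal once $i\ge2(\beta f(0)/\sigma^2)^{1/3}$.*

*Proof.* Fix a minimizer $X^\star$ and define
$$\tau_i=\sum_{k\notin\mathcal W_i}\|X_k^\star\|_F,\qquad V_i=L(X^i)-L^\star+\sigma\tau_{i+1}.$$
The sequence $V_i$ is nonnegative and nonincreasing. Since $L^\star\ge\lambda\tau_1$, we have $V_0\le f(0)$.

Let $i\ge1$ and $g=\|\nabla f(X^i)-\nabla f(X^{i-1})\|_\infty$. A convex function that is $\beta$-smooth for $\|\cdot\|_1$ satisfies [11, Thm. 5.8]
$$f(X')\ge f(X)+\langle\nabla f(X),X'-X\rangle+\tfrac1{2\beta}\|\nabla f(X')-\nabla f(X)\|_\infty^2 .$$
For $k\in\mathcal W_i$, the matrix $-\nabla_kf(X^i)$ is a subgradient at $X_k^i$ of the full penalty of node $k$. Adding these subgradient inequalities to the one above gives
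$$L(X^{i-1})-L(X^i)\ge g^2/(2\beta).\tag{3}$$
The same subgradients and the convexity of $f$ give
$$L^\star\ge L(X^i)+\sum_{k\notin\mathcal W_i}\big(\lambda-\|\nabla_kf(X^i)\|_F\big)\|X_k^\star\|_F .$$
The gradient norms in this sum are at most $\delta$ outside $\mathcal W_{i+1}$. They are at most $\delta+g$ on $\mathcal W_{i+1}\setminus\mathcal W_i$, because those nodes were not activated by $X^{i-1}$. Hence $L^\star\ge L(X^i)+\sigma\tau_i-g(\tau_i-\tau_{i+1})$, that is,
$$V_i\le(g-\sigma)(\tau_i-\tau_{i+1}).\tag{4}$$

Suppose that $V_i>0$. Then $g>\sigma$, and we put $\alpha=\sigma/(2g)\in(0,\frac12)$. By (3) and (4),
$$V_{i-1}\ge V_i+\frac{\sigma V_i}{g-\sigma}+\frac{g^2}{2\beta}
=\frac{V_i}{1-2\alpha}+\frac{c^3}{\alpha^2}
\ge\frac{V_i}{(1-\alpha)^2}+\frac{c^3}{\alpha^2}
\ge\big(V_i^{1/3}+c\big)^3 .$$
The last step is the convexity of the cube, with weights $1-\alpha$ and $\alpha$. Thus $V_i^{1/3}$ falls by at least $c$ in each round after which it is still positive. ∎

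For (2), the choice $\delta=\lambda/2$ gives an exact minimizer after $\lceil4\lambda^{-2/3}\rceil$ rounds.

### C. Finite Convergence with the Subspace Test

The next lemma limits the length of a chain of signals, each correlated only with its neighbors, that an $\ell_1$-penalized filter can use. It is a discrete relative of the compact support principle for variational inequalities [12].

**Lemma 1 (Length of a cancellation chain).** *Let $r\ge1$. Let $\psi_0,\dots,\psi_{r+1}$ be vectors of norm at most one in a real Hilbert space, with $\langle\psi_i,\psi_j\rangle=0$ for $|i-j|\ge2$. Let $\xi_1,\dots,\xi_r\ge0$ and $\xi_{r+1}>0$, and put $e=\psi_0-\sum_{j\ge1}\xi_j\psi_j$. If $\langle\psi_j,e\rangle\ge\omega>0$ whenever $\xi_j>0$, then*
$$(2\omega^2r^3)^r<0.7 .$$

*Proof.* See Appendix A. ∎

**Proposition 2.** *Let Assumption 2 hold. Put $r=\lceil\Lambda\rceil$ and use the subspace test with $\delta=\lambda^2/(42r)$. Then every minimizer of (1) vanishes outside $\mathcal W_r$. In particular, $X^r$ is a global minimizer.*

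*Proof.* Let $X$ be a minimizer and $\mathbf e=\mathbf d-X^T\mathbf y$. From $L(X)\le L(0)\le1$ we get $\|\mathbf e\|\le1$ and $\|X\|_1\le1/\lambda$. Replacing $X_k$ by $(1-t)X_k$ does not decrease $L$ and does not increase $\gamma$. Letting $t\downarrow0$ gives
$$\langle X_k^T\mathbf y_k,\mathbf e\rangle\ge\tfrac\lambda2\|X_k\|_F .\tag{5}$$

Let $\mathcal A_j=\mathcal W_j\setminus\mathcal W_{j-1}$ for $1\le j\le r$, and let $\mathcal A_{r+1}$ contain all remaining nodes. Put
$$\xi_j=\sum_{k\in\mathcal A_j}\|X_k\|_F,\qquad \mathbf u_j=\frac1{\xi_j}\sum_{k\in\mathcal A_j}X_k^T\mathbf y_k,$$
with $\mathbf u_j=0$ if $\xi_j=0$. Then $\|\mathbf u_j\|\le1$. By (5), $\langle\mathbf u_j,\mathbf e\rangle\ge\lambda/2$ whenever $\xi_j>0$. For $j\ge2$, the nodes of $\mathcal A_j$ were not activated in round $j-1$, so $\|P_{j-2}\mathbf u_j\|\le\delta$.

Define $\psi_0=\mathbf d$, $\psi_1=\mathbf u_1$, and $\psi_j=\mathbf u_j-P_{j-2}\mathbf u_j$ for $j\ge2$. These signals have norm at most one. The components of $\psi_i$ lie in $\mathcal H_i$ for $i\le r$, and those of $\psi_j$ are orthogonal to $\mathcal H_{j-2}$. The orthogonality hypothesis of Lemma 1 therefore holds.

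The vector $e=\psi_0-\sum_j\xi_j\psi_j$ is within $\delta\|X\|_1\le\delta/\lambda$ of $\mathbf e$. Since $\lambda<2$, whenever $\xi_j>0$ we have
$$\langle\psi_j,e\rangle\ge\frac\lambda2-\delta-\frac\delta\lambda\ge\frac\lambda2\Big(1-\frac1{7r}\Big)=:\omega .$$
As $\lambda^2r^3\ge2$,
$$(2\omega^2r^3)^r\ge\Big(1-\frac1{7r}\Big)^{2r}\ge\frac57>0.7 .$$
Lemma 1 forces $\xi_{r+1}=0$. ∎

### D. Communication Cost

Propositions 1 and 2 assume nothing about the spectrum of $R$. Its norm enters only in the number of transmitting nodes.

**Lemma 2.** *Let Assumption 2 hold, with $\|R\|\le\rho$ and $M_k\le\bar M$ for all $k$. The gradient test gives $|\mathcal W_i|\le4i\rho/\delta^2$. The subspace test gives $|\mathcal W_i|\le Q(1+\bar M\rho/\delta^2)^i$.*

*Proof.* Let $\mathcal A$ be any set of nodes newly activated in round $i+1$. Every scalar signal $z$ satisfies
$$\sum_{k\in\mathcal A}\|\mathbb E[\mathbf y_kz]\|_F^2\le\|R_{\mathcal{AA}}\|\,\|z\|^2 .$$
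For the gradient test, sum this over the components of $2(X^{iT}\mathbf y-\mathbf d)$, a signal of norm at most $2$. For the subspace test, sum it over an orthonormal basis of $\mathcal H_i$. We obtain, respectively,
$$|\mathcal A|\,\delta^2\le4\|R_{\mathcal{AA}}\|,\qquad |\mathcal A|\,\delta^2\le\|R_{\mathcal{AA}}\|\,(Q+\bar M|\mathcal W_i|).\tag{6}$$
The first bound follows by summation. In the second case, $Q+\bar M|\mathcal W_i|$ grows by a factor of at most $1+\bar M\rho/\delta^2$ per round. ∎

**Proposition 3 (Finitely many bits).** *For problem (2) on $\mathcal G(K,\rho)$ and every $\epsilon\in(0,1)$, some protocol has accuracy $\epsilon$, takes $\lceil\Lambda\rceil$ rounds, and uses $C(\rho,\lambda,\epsilon)\log K$ bits. With $\lceil4\lambda^{-2/3}\rceil$ rounds, $C$ can be taken polynomial in $\rho$, $1/\lambda$ and $1/\epsilon$.*

*Proof.* For the first claim use the subspace test as in Proposition 2. For the second use the gradient test with $\delta=\lambda/2$. Let $S$ be the bound of Lemma 2 for the last round, with $\rho+1$ in place of $\rho$. Put
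$$\nu=\min\Big\{\frac1{S+1},\ \frac{\epsilon}{4(1+1/\lambda)^2}\Big\}.$$

Let $q(u)$ be $\sqrt{1-\nu/2}\,u$, clipped and rounded to a finite grid. A range and a number of levels polynomial in $1/\nu$ make the root-mean-square error of clipping and rounding at most $\nu/12$, for every centered Gaussian of variance at most one. Any two components $u,u'$ of $(\mathbf y,d)$ then satisfy
$$\big|\mathbb E\,q(u)q(u')-(1-\nu/2)\,\mathbb E\,uu'\big|\le\nu/4 .$$

Let $p\in(0,1)$, and quantize a batch of $N=\operatorname{poly}(1/\nu)\log(K/p)$ samples. By Hoeffding's inequality and a union bound, with probability at least $1-p/K$ all empirical second moments are within $\nu/4$ of their means. Call this the good event. On it, the empirical powers are at most one, and all empirical second moments are within $\nu$ of those of $(\mathbf y,d)$.

Run Algorithm 1 with expectations replaced by averages over the quantized batch. Each activated node sends its address and its batch once.

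On the good event, Proposition 1 or 2 shows that $\hat x$ minimizes the empirical cost. The empirical and true minimizers have $\ell_1$ norm at most $1/\lambda$, so
$$L(\hat x)-L^\star\le2\nu(1+1/\lambda)^2\le\epsilon/2 .$$
Outside the good event we still have $\lambda\|\hat x\|_1\le\max q^2$. Hence $L(\hat x)$ is bounded by a polynomial in $1/\nu$ and $1/\lambda$. Choose $p$ so that this event contributes at most $\epsilon/2$ to the expectation.

On the good event, every empirical principal submatrix of size at most $S+1$ has norm at most $\rho+1$. Consider the first round, if any, in which the number of new nodes exceeds the bound (6) with $\rho+1$ in place of the norm. Some subset of at most $S+1$ of these nodes already exceeds that bound, which contradicts (6) for the subset. So at most $S$ nodes transmit on the good event, and at most $S+1$ transmit in expectation. Each sends $O(\log K+N\log(2/\nu))$ bits. For the gradient test, $S$ is polynomial in $\rho$ and $1/\lambda$. ∎

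### E. A Lower Bound for All Protocols

We use a version of pointer chasing. Its two-party form is analyzed in [13]–[15], and chains of permutations appear in [16]. The form below has many players. When a constant fraction of the rounds is missing, it loses no factor of the chain length.

Player $j\in\{1,\dots,n\}$ holds a uniform random permutation $\pi_j$ of $\{1,\dots,m\}$, and the permutations are independent. Put $v_0=1$ and $v_j=\pi_j(v_{j-1})$. The players follow a deterministic protocol with $r$ simultaneous broadcast rounds and transcript $\Pi$. Entropies are in nats.

**Lemma 3 (One step per round).** *Let $m\ge3$ and $r<n$, and let $\hat v_1,\dots,\hat v_n$ be functions of $\Pi$. Then*
$$\sum_{j>r}\Pr(\hat v_j=v_j)\le9n\Big(\frac{H(\Pi)+n\ln m}{nm}\Big)^{1/4}.$$

*Proof.* See Appendix B. ∎

**Proposition 4.** *Let $K\ge3\Lambda$ and $r+1<\Lambda$. If a protocol for (2) on $\mathcal G(K,2)$ takes $r$ rounds, uses $B$ bits and has accuracy $\epsilon$, then*
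$$\sqrt\epsilon\ \ge\ \frac19\Big(1-\frac{r+1}\Lambda\Big)^3-8\Big(\frac{B+\Lambda\ln K}K\Big)^{1/4}.\tag{7}$$

*Proof.* We may assume $\epsilon\le1$. Put $n=\lceil\Lambda\rceil-1$, so that $r<n<\Lambda\le n+1$.

*A single chain.* As in the classical oracle lower bounds [17], we start from a tridiagonal matrix. Let $w_1,\dots,w_n$ be independent standard Gaussians, let $w_0=0$, and put
$$\bar y_j=\frac{w_j-w_{j-1}}{\sqrt2},\qquad\bar d=\frac1{\sqrt n}\sum_{j=1}^nw_j,\qquad \xi_j=\sum_{i=j}^n\Big(\sqrt{2/n}-i\lambda\Big).$$
All powers are at most one, and the covariance of the $\bar y_j$ has norm at most $2$. Since $\lambda^2\Lambda^3=2$, we have $\sqrt{2/n}>\lambda\Lambda$ and $\lambda\sqrt{2n}\le2/n$. Comparing sums with integrals gives
$$\frac{\lambda^2}2(\Lambda-j)^2\le\lambda\xi_j\le\frac2n,\qquad
\lambda\sum_{j>r}\xi_j\ge\frac13\Big(1-\frac{r+1}\Lambda\Big)^3.\tag{8}$$
The residual $\bar d-\sum_j\xi_j\bar y_j$ equals $\frac\lambda{\sqrt2}\sum_jjw_j$. Its inner product with each $\bar y_j$ is $\lambda/2$. All $\xi_j$ are positive, so $\xi$ is the optimal filter for this chain.

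The covariance of $(\bar d,\bar y_1,\dots,\bar y_n)$ is tridiagonal. The same law is obtained from independent standard Gaussians $z_0,\dots,z_n$ by setting $\bar d=z_0$ and $\bar y_j=s_jz_{j-1}+c_jz_j$, where
$$c_j=\sqrt{\frac{n-j}{2(n-j+1)}},\qquad s_1=\frac1{\sqrt{2n}},\qquad s_j=-\frac1{2c_{j-1}}\quad(j\ge2).$$

*Hiding the chain.* Let $m=\lfloor K/n\rfloor$, so that $m\ge3$ and $nm\ge K/2$. Arrange $nm$ sensors in $n$ layers of $m$. Given permutations $\pi_j$ and independent standard Gaussians $z_{j,a}$, define
$$d=z_{0,1},\qquad y_{j,\pi_j(a)}=s_jz_{j-1,a}+c_jz_{j,\pi_j(a)} .$$
The remaining sensors observe independent unit noise. The layered sensors form $m$ independent copies of $(\bar y_1,\dots,\bar y_n)$, so the instance belongs to $\mathcal G(K,2)$. Only the copy $\mathcal C=\{(j,v_j):1\le j\le n\}$ is correlated with $d$.

The optimal filter $x^\star$ equals $\xi_j$ at $(j,v_j)$ and vanishes elsewhere. The gradient of $f$ at $x^\star$ is $-\lambda$ on $\mathcal C$ and zero elsewhere. Hence
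$$\mathcal E:=L(\hat x)-L^\star\ge(\hat x-x^\star)^TR(\hat x-x^\star)+\lambda\sum_{k\notin\mathcal C}|\hat x_k| .\tag{9}$$

*A good filter reveals the chain.* Put $\Delta_j=\hat x_{j,v_j}-\xi_j$ and $\Delta_{n+1}=0$. The quadratic term in (9) is at least $\frac12\sum_j(\Delta_j-\Delta_{j+1})^2$. By Cauchy–Schwarz,
$$\lambda|\Delta_j|\le\lambda\sqrt{2n\mathcal E}\le2\sqrt{\mathcal E}/n .$$
Let $\hat v_j$ be the position of a largest $|\hat x_{j,a}|$ in layer $j$. Then $\xi_j\le|\hat x_{j,\hat v_j}|+|\Delta_j|$. Summing over the layers where $\hat v_j\ne v_j$, and using (9), gives
$$\lambda\sum_{j:\ \hat v_j\ne v_j}\xi_j\le\mathcal E+2\sqrt{\mathcal E}.\tag{10}$$

*Reduction.* Draw the permutations uniformly. Let $Z$ consist of all samples of all $z_{j,a}$ and of the extra noises, together with the protocol's randomness. Then $Z$ is independent of the permutations. Given $Z$, the samples of layer $j$ depend only on $\pi_j$. Player $j$ can therefore simulate layer $j$, and player 1 can also simulate the extra sensors.

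For each value of $Z$, Lemma 3 applies. The prefix-free code gives $H(\Pi\mid Z)\le B$. Averaging over $Z$ with Jensen's inequality yields
$$\sum_{j>r}\Pr(\hat v_j=v_j)\le9n\eta^{1/4},\qquad\eta=\frac{2(B+\Lambda\ln K)}K .$$
Take expectations in (10) and use (8):
$$3\sqrt\epsilon\ge\epsilon+2\sqrt\epsilon\ge\frac13\Big(1-\frac{r+1}\Lambda\Big)^3-18\eta^{1/4}.$$
Since $6\cdot2^{1/4}<8$, this implies (7). ∎

**Remark 1 (Private outputs).** Suppose that each node only has to know its own coefficient. Player $j$ can then announce $\hat v_j$ in one extra round. Proposition 4 thus holds with $r+1$ in place of $r$ and $B+\Lambda\ln K$ in place of $B$.

### F. Main Result

**Theorem 1 (Cube-root law).** *Let $0<\lambda<2$, $\rho\ge2$ and $\Lambda=(2/\lambda^2)^{1/3}$. Consider problem (2) on $\mathcal G(K,\rho)$ in the model of Section II-B.*

*(a) For every $\epsilon\in(0,1)$, accuracy $\epsilon$ is achievable in $\lceil\Lambda\rceil$ rounds with $C(\rho,\lambda,\epsilon)\log K$ bits. With $\lceil4\lambda^{-2/3}\rceil$ rounds, the constant can be taken polynomial in $\rho$, $1/\lambda$ and $1/\epsilon$.*

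*(b) Let $0\le r\le\lceil\Lambda\rceil-2$ and $K\ge3\Lambda$, and put $\vartheta=\frac19\big(1-\frac{r+1}\Lambda\big)^3>0$. Every $r$-round protocol with accuracy $\vartheta^2/4$ uses at least*
$$(\vartheta/16)^4K-\Lambda\ln K$$
*bits.*

*Consequently, for every small enough fixed accuracy and every bit budget that is both $\omega(\log K)$ and $o(K)$, the least number of rounds is $\lceil\Lambda\rceil-1$ or $\lceil\Lambda\rceil$ for all large $K$.*

*Proof.* Part (a) is Proposition 3. For (b), note that $\mathcal G(K,2)\subseteq\mathcal G(K,\rho)$, and solve (7) for $B$ with $\sqrt\epsilon=\vartheta/2$. ∎

If $r+1\le\Lambda/2$, then $\vartheta\ge1/72$, independently of $\lambda$. With sublinear communication, a small absolute accuracy therefore already needs about half as many rounds as an arbitrarily fine one.

## V. Examples

We first show that early activation is essential. Use the gradient test with $\delta=\lambda$, so that only the nodes that violate optimality are activated.

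Take $K\le2/\lambda^2-3$. Let $R$ be tridiagonal, with diagonal entries $1$ and off-diagonal entries $-\frac14$. Let $b=\mathbb E[\mathbf yd]=\frac\lambda2(2,1,\dots,1)^T$. Since $R\succeq\frac12I$, we have $b^TR^{-1}b\le\lambda^2(K+3)/2\le1$. A target of unit power with these correlations therefore exists.

Only node 1 is activated in the first round. If $\mathcal W_i=\{1,\dots,i\}$, the local solution is $\lambda/2$ times the first column of $R_{\mathcal W_i\mathcal W_i}^{-1}$, which is entrywise positive. The gradient then has magnitude greater than $\lambda$ at node $i+1$, and exactly $\lambda$ at all later nodes. One node joins per round, and the method takes $K$ rounds.

The table evaluates the formulas proved above.

| $\lambda$ | Least number of rounds | Gradient test, $\delta=\lambda/2$ (at most) | Gradient test, $\delta=\lambda$ (this example) |
|---|---|---|---|
| $10^{-1}$ | 5 or 6 | 19 | 197 |
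| $10^{-2}$ | 27 or 28 | 87 | 19 997 |
| $10^{-3}$ | 125 or 126 | 400 | 1 999 997 |

## VI. Discussion

In the model of Section II-B, the worst-case number of rounds for sensor selection is fixed, to within one, by the penalty weight alone. The optimal filter may use on the order of $\lambda^{-2}$ sensors, as in Section V, yet the cube root of that many rounds suffices. Two rounds separate logarithmic from linear communication.

The results have three limitations. The bit counts require $\|R\|$ to be bounded, so they give no saving when one source reaches all sensors with comparable power. Silent nodes must listen, and we do not charge for reception. Finally, our bound on the number of active nodes for the subspace test is exponential in the number of rounds. We do not know whether $\Lambda+O(1)$ rounds can be achieved with a number of active nodes polynomial in $\rho/\lambda$.

## Appendix

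### A. Proof of Lemma 1

*Signs.* Put $b=\langle\psi_0,\psi_1\rangle$, and $a_j=-\langle\psi_j,\psi_{j+1}\rangle$ for $1\le j\le r$. Let $t_j=\sum_{i>j}\xi_i\psi_i$. Since $\xi_{r+1}>0$, we have $\langle t_j,e\rangle>0$ for $0\le j\le r$. By orthogonality,
$$\langle t_0,e\rangle=b\,\xi_1-\|t_0\|^2,\qquad\langle t_j,e\rangle=a_j\xi_j\xi_{j+1}-\|t_j\|^2\quad(1\le j\le r).$$
Hence $b$, all $a_j$ and all $\xi_j$ are positive.

*Orthogonalization.* Define recursively
$$h_1=1,\qquad\chi_j=\sum_{i=1}^jh_i\psi_i,\qquad h_{j+1}=\langle\chi_j,\psi_j\rangle/a_j .$$
This choice gives $\langle\chi_{j+1},\psi_j\rangle=0$. By induction, $\chi_j$ is orthogonal to $\psi_1,\dots,\psi_{j-1}$. Thus $\chi_1,\dots,\chi_{r+1}$ are mutually orthogonal, and $\|\chi_j\|^2=h_j\langle\chi_j,\psi_j\rangle$. In particular,
$$\|\chi_j\|^2=a_jh_jh_{j+1}\qquad(1\le j\le r).$$
Also $\langle\chi_j,\psi_0\rangle=b>0$, so no $\chi_j$ vanishes. It follows that all $h_j$ are positive. With $s=\sum_{j=1}^{r+1}h_j$,
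$$\omega s\le\langle\chi_{r+1},e\rangle=b-\xi_{r+1}\|\chi_{r+1}\|^2/h_{r+1}\le b .$$
Bessel's inequality and the arithmetic–geometric mean inequality now give
$$1\ge\|\psi_0\|^2\ge\sum_{j=1}^r\frac{b^2}{\|\chi_j\|^2}\ge\omega^2s^2r\Big(\prod_{j=1}^ra_jh_jh_{j+1}\Big)^{-1/r}.\tag{11}$$

*Bounding the product.* From $0\le\|\psi_1+\dots+\psi_{r+1}\|^2\le r+1-2\sum_ja_j$ we obtain
$$\prod_{j=1}^ra_j\le2^{-r}(1+1/r)^r<2.8\cdot2^{-r}.$$
The $2r$ numbers $2h_1,h_2,h_2,\dots,h_r,h_r,2h_{r+1}$ have sum $2s$, so
$$4\prod_{j=1}^rh_jh_{j+1}\le(s/r)^{2r}.$$
The product in (11) is therefore less than $0.7\,\big(s^2/(2r^2)\big)^r$. Substituting this in (11) proves the lemma. ∎

### B. Proof of Lemma 3

Put $\zeta=\big((H(\Pi)+n\ln m)/(nm)\big)^{1/4}$. We may assume $\zeta<1/9$, and then $\zeta\ge\zeta^4\ge1/m$.

Let player $t$ also announce $v_t$ in round $t$, and set $\hat v_j=v_j$ for $j\le r$. Write $\Pi_t$ for the first $t$ rounds of the enlarged transcript. Then $H(\Pi_r)\le nm\zeta^4$. It suffices to prove
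$$\sum_{j=1}^n\Pr(\hat v_j=v_j)\le r+9n\zeta .\tag{12}$$

*Posteriors.* A transcript constrains each permutation separately. Given $\Pi_t$, the permutations are therefore independent. Moreover, the posterior of $\pi_j$ depends only on $\Pi_{t-1}$ and the message of player $j$ in round $t$.

Let $\mu_j^t$ be the law of $v_j$ given $\Pi_t$, and let $\Gamma_j^t(a,b)=\Pr(\pi_j(a)=b\mid\Pi_t)$. The matrix $\Gamma_j^t$ is doubly stochastic, and $\mu_j^t=\mu_{j-1}^t\Gamma_j^t$. Let $D_j^t(a)$ be the Kullback–Leibler divergence of row $a$ of $\Gamma_j^t$ from the uniform law. For player $j$ at time $t$, call a point $a$

- *exposed* if $D_j^t(a)>\zeta$;
- *heavy* if $\mu_{j-1}^t(a)>1/(\zeta^2m)$.

No point is exposed at time $0$.

We use the Donsker–Varadhan inequality $\mathbb E_Pg\le D(P\|U)+\ln\mathbb E_U\exp g$. Taking $g$ to be the indicator of a set $\mathcal S$ shows that
$$\Gamma_j^t(a,\mathcal S)\le3\zeta\qquad\text{if $a$ is not exposed and }|\mathcal S|\le\zeta m.\tag{13}$$

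*Few points are ever exposed.* Carlen, Lieb and Loss [18] proved that the permanent of an $m\times m$ matrix is at most $m!\,m^{-m/2}$ times the product of the Euclidean norms of its columns. For a doubly stochastic $\Gamma$ and a uniform permutation $\pi$, this gives
$$\mathbb E\prod_a\sqrt{m\,\Gamma(a,\pi(a))}\le1 .$$
Take $\Gamma=\Gamma_j^r$, and apply the Donsker–Varadhan inequality to the logarithm of the product. It shows that $\sum_aD_j^r(a)$ is at most twice the divergence of the posterior of $\pi_j$ from the uniform law. Hence
$$\sum_a\mathbb E D_j^r(a)\le2I_j,\qquad I_j:=I(\pi_j;\Pi_r).$$
Each $D_j^t(a)$ is a nonnegative submartingale in $t$. By Doob's inequality,
$$\sum_a\Pr(a\text{ is exposed at some time})\le2I_j/\zeta .\tag{14}$$
The independence of the permutations also gives $\sum_jI_j\le H(\Pi_r)\le nm\zeta^4$.

*A potential.* Put $\theta=1/(\zeta m)$ and define
$$\Psi(\mu)=\sum_a(\mu(a)-\theta)_+,\qquad G_j^t=\Psi(\mu_{j-1}^t)-\Psi(\mu_j^t).$$
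The sum $\sum_jG_j^t$ telescopes and is at most $1$ for each $t$.

The set $\mathcal S=\{b:\mu_j^t(b)>\theta\}$ has at most $\zeta m$ elements. Double stochasticity gives
$$\Psi(\mu_j^t)=\sum_a\Gamma_j^t(a,\mathcal S)\big(\mu_{j-1}^t(a)-\theta\big).$$
For a heavy point, $\mu_{j-1}^t(a)-\theta\ge(1-\zeta)\mu_{j-1}^t(a)$. Together with (13), this yields
$$\begin{aligned}G_j^t&\ge\sum_a\big(1-\Gamma_j^t(a,\mathcal S)\big)\big(\mu_{j-1}^t(a)-\theta\big)_+\\&\ge(1-4\zeta)\Pr(v_{j-1}\text{ is heavy and not exposed at time }t\mid\Pi_t).\end{aligned}\tag{15}$$

*Three cases.* Fix $j$. At least one of the following holds.

1. The point $v_{j-1}$ is not exposed at time $r$. By conditional independence and (13) with $\mathcal S=\{\hat v_j\}$, this happens together with $\hat v_j=v_j$ with probability at most $3\zeta$.

2. The point $v_{j-1}$ is heavy and not exposed at some time $t\in\{0,\dots,r-1\}$. By (15), this has probability at most $\sum_{t<r}\mathbb E G_j^t+4\zeta$.

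3. The point $v_{j-1}$ is first exposed at some time $t\in\{1,\dots,r\}$, and it is not heavy at time $t-1$. Given $\Pi_{t-1}$, the event that a fixed point $a$ is first exposed at time $t$ depends only on $\pi_j$. It is therefore conditionally independent of $\{v_{j-1}=a\}$. The latter has conditional probability at most $1/(\zeta^2m)$ when $a$ is not heavy. Summing over $a$ and $t$ and using (14), this case has probability at most $2I_j/(\zeta^3m)$.

Adding these bounds and summing over $j$ gives
$$\sum_j\Pr(\hat v_j=v_j)\le r+7n\zeta+\frac{2nm\zeta^4}{\zeta^3m}=r+9n\zeta,$$
which is (12). ∎
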